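\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Fed-DQ: Full-Precision Federated Learning from Clients\\ of Doubly Logarithmic Bitwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning are often able to run only low-bit copies of a model. Standard analyses then leave an error floor that is polynomial in the quantization step, so accuracy $\eps$ costs order $\log(1/\eps)$ bits per weight. We show that for analytic losses the cost is exponentially smaller. We construct scalar quantizers with $\log_2\log(1/\eps)+O(1)$ bits, together with signed weights, that recover the full-precision gradient to accuracy $\eps$ in every dimension. The formula is deterministic, increases the variance by only a constant factor, and uses only $(\log(1/\eps))^{O(\log\log\log(1/\eps))}$ low-bit models. It also removes the forward-pass bias of quantized activations. With $N$ samples per client and arbitrary data heterogeneity, clients of bitwidth $\log_2\log N+O(1)$ thus attain the full-precision rates, in $(\log N)^{O(\log\log\log N)}$ rounds when the objective is strongly convex. In that case we prove that the bitwidth is optimal up to an additive constant, among all number formats and all training protocols.
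\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remain with its clients \cite{mcmahan}. The clients differ in their data and in their hardware, and some of them can run a network only with weights and activations of a few bits \cite{yoon}.

These two differences are harmless separately and troublesome together. If all clients have the same data distribution, the server can ignore the low-bit devices. If their data differ, it cannot, and it sees part of the objective only through coarsely quantized models. Chen, Vikalo and Wang \cite{fedqssl} identified this problem and proposed Fed-QSSL, in which a full-precision server de-quantizes the clients' contributions by fine-tuning. Their convergence bound, proved for a simplified server, contains a quantization term that does not decay with the number of rounds. Such floors are typical of quantized training \cite{li,liu,eco}.

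This raises a basic question about de-quantization. \emph{How many bits must a client have for the server to learn as much from it as from a full-precision client?} A model of accuracy $\eps$ takes about $\log_2(1/\eps)$ bits per weight to write down, and one might expect the clients to need as many. We show that they need only the logarithm of this number.

Our contributions are the following.
\begin{enumerate}
\item We give a deterministic de-quantization formula (Theorem~\ref{thm:formula}). It expresses any analytic map at a real point, up to error $\eps$, through its values at quasi-polylogarithmically many points of bitwidth $\log_2\log(1/\eps)+O(1)$. The absolute values of the weights sum to nearly one, and no parameter depends on the dimension.
\item We use the formula in an algorithm, Fed-DQ, whose clients work on an ordinary fixed-point grid for both weights and activations. It attains the full-precision rates of minibatch gradient descent for strongly convex and for nonconvex objectives (Theorem~\ref{thm:fed}). With exact gradients and a strongly convex objective, it reaches accuracy $\eps$ after quasi-polylogarithmically many evaluations.
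\item We prove a matching lower bound on the bitwidth (Theorem~\ref{thm:lower}). It covers adaptive scales, vector quantization, shared randomness and local training. It also shows how the two kinds of heterogeneity interact: the penalty is a power of the data heterogeneity, with an exponent set by the bitwidth.
\end{enumerate}
The results are asymptotic, and we report no experiments.

\subsection{Related work}

{\bf Quantized training.} Li et al.\ \cite{li} proved accuracy floors for stochastic rounding and BinaryConnect. Liu et al.\ \cite{liu} bound the gradient bias from weight quantization by a multiple of the grid step, a term that larger batches do not reduce. ECO \cite{eco} removes master weights and converges to a neighborhood determined by the quantization variance. Chmiel et al.\ \cite{chmiel} explain that unbiased rounding keeps the backward pass unbiased but fails to do so for the nonlinear forward pass. Bit centering \cite{halp} and downlink error feedback \cite{ef21p} avoid a floor, but they evaluate gradients at high-precision points. The de-quantizers of \cite{yoon,fedqssl} are learned and have no accuracy guarantee.

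{\bf Splitting and interpolation.} We borrow from Toom's multiplication algorithm \cite{toom} the idea of treating blocks of digits as the coefficients of a polynomial. Recursing to the square root of the length is as in Sch\"onhage and Strassen \cite{ss}. Digit splitting is used for accurate matrix products \cite{ozaki}, and interpolation along a polynomial curve is used in coded computing \cite{lcc}. Signed weights on a coarse grid appear in the interpolation of quantum gate angles \cite{koczor}, where the overhead is a product over the angles. Dimension-free bounds on interpolation weights follow from Beurling's sampling theorem for band-limited functions \cite{ou}, and were obtained for polynomials on small product grids by Becker et al.\ \cite{bksvz}. Our recursion applies to a black-box analytic map and controls the total weight, the bitwidth and the number of nodes simultaneously.

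{\bf Lower bounds.} Recent lower bounds restrict the bits in a transmitted gradient \cite{kim} or the memory used to accumulate samples \cite{wu}. We restrict the point at which a gradient is evaluated. The fractional power in our bound is of the kind known from the extrapolation of analytic functions \cite{dt}.

\section{Preliminaries}

There are $n$ clients. Client $k$ has the loss $f_k(w)=\E_{\xi\sim\mathcal D_k}F(w;\xi)$, and the server minimizes
\[
f=\sum_{k=1}^n p_kf_k\qquad\text{over}\qquad \W=[-1,1]^d,
\]
where the $p_k>0$ sum to one. The distributions $\mathcal D_k$ are unrelated. We use the normalization
\[
\langle x,y\rangle=\frac1d\sum_i x_iy_i,\qquad \|x\|^2=\frac1d\sum_i|x_i|^2,
\]
and take gradients with respect to this inner product. This only rescales step sizes, and it gives $\W$ diameter $2$. Projection onto $\W$ is denoted by $\Pi$, and $C$ denotes absolute constants.

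The server works at full precision. Client $k$ runs the network with weights and activations in the grid $2^{2-s_k}\Z\cap(-2,2)$, which takes $s_k$ bits. The restriction is on the operands of the linear layers. Accumulators and scalar nonlinearities are not restricted. A \emph{round} is one model download followed by gradient evaluations at that model. The client uploads their mean, or streams them if it cannot store a sum.

A forward pass rounds $H\ge0$ activation tensors $a_1,\dots,a_H$ in order. Each has entries in $[-1,1]$ before rounding. Let $F(x,e;\xi)$ be the loss when $e_l$ is added to the $l$-th tensor, where $e=(e_1,\dots,e_H)$, so that $F(x,0;\xi)=F(x;\xi)$. If $e$ holds the rounding errors of a pass, straight-through backpropagation returns
\[
\Phi(x,e;\xi)=\nabla_xF(x,e;\xi).
\]
The backward pass is linear in the signals it propagates. These signals and the final gradient may therefore be stochastically rounded without changing the conditional mean. We write $g$ for the resulting gradient. The case $H=0$ is weight-only quantization.

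\section{Algorithm}

{\bf One splitting step.} Fix an integer $J\ge2$. A step has integer parameters $m\ge1$ and $a>q\ge1$. Put $z_*=2^{-a}$ and $h=2^{-q}$. Given $x\in2^{-b}\Z$, cut its binary expansion into blocks of $a$ digits:
\[
x=v_0+v_1z_*+\dots+v_mz_*^m .
\]
Here $v_0,\dots,v_{m-1}\in2^{-a}\Z$ and $v_1,\dots,v_m\in[0,1)$, and the last block $v_m\in2^{ma-b}\Z$ holds all remaining digits. Define
\[
\gamma_x(z)=\sum_{i=0}^m v_iz^i,\qquad Z=\{0,\pm h,\pm3h,\dots,\pm(2J-1)h\}.
\]
Then $\gamma_x(z_*)=x$. At the nodes $z\in Z$, the values have a different precision:
\begin{equation}\label{eq:prec}
\gamma_x(z)\in2^{-b'}\Z,\qquad b'=\max\{a+(m-1)q,\ b-m(a-q)\}.
\end{equation}
For a vector $x$, we apply $\gamma$ to every coordinate with the same $z$. For any map $G$, the function $z\mapsto G(\gamma_x(z))$ then has only one variable, whatever the dimension. The step replaces $G(x)$ by
\[
\sum_{z\in Z}\lambda_zG(\gamma_x(z)),\qquad \lambda_z=\prod_{z'\in Z\setminus\{z\}}\frac{z_*-z'}{z-z'} .
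\]

{\bf The recursion.} Given $\eps\in(0,1/4]$ and $\rho,\delta\in(0,1]$, set
\[
J=\lceil\log_2(1/\eps)\rceil,\qquad \ell=\lceil\log_2(24J/\rho)\rceil,\qquad u=\lceil\log_2(10/\delta)\rceil,\qquad \Lambda=\ell+u .
\]
Round $x$ down to $2^{-b}\Z$ with $b=J+\ell$. Then apply splitting steps to all current points, as follows.
\begin{itemize}
\item \emph{Phase 1.} While $b>32\Lambda$, use $m=\lceil\sqrt{b/\Lambda}\rceil$, $q=2\ell$, $a=2\ell+m\Lambda$. Then set $b\leftarrow3m\Lambda$.
\item \emph{Phase 2.} While $b>\Lambda$, let $\theta=\lfloor(b-\Lambda)/3\rfloor$ and use $m=1$, $q=\ell+\theta$, $a=\Lambda+2\theta$. Then set $b\leftarrow\Lambda+2\theta$.
\end{itemize}
Phase 1 roughly takes square roots of the number of digits. Phase 2 shrinks the excess over $\Lambda$ geometrically. Each point is split afresh from its own binary expansion, so the digits added by earlier steps do not pile up.

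Index by $j=1,\dots,T$ the ways of choosing one node at every step. Choice $j$ defines a scalar quantizer $Q_j$ and a weight $c_j$, the product of the chosen $\lambda_z$. Neither depends on $G$ or on the dimension, and $c_j$ does not depend on $x$.

{\bf Training.} The server applies the whole formula to the model. A client applies one random term of it to each activation tensor: it draws $j$ with probability $|c_j|/\|c\|_1$, rounds with $Q_j$, and records the factor $\|c\|_1\operatorname{sign}c_j$. It can draw $j$ one step at a time, since $c_j$ is a product. Algorithm~\ref{alg} gives the procedure.

\begin{algorithm}[t]
\caption{Fed-DQ}\label{alg}
\textbf{Parameters}: $\eps$, $\rho$, $\delta=1/(2H+1)$, step size $1/L$, batch sizes $B_t>0$, initial model $w_0\in\W$
\begin{algorithmic}[1]
\FOR{$t=0,\dots,I-1$}
\FOR{rounds $j=1,\dots,T$}
\STATE The server broadcasts $Q_j(w_t)$.
\STATE Each client runs $\lceil|c_j|B_t\rceil$ passes at this model, on fresh samples.
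\STATE In each pass it draws independent $j_1,\dots,j_H$, rounds $a_l$ by $Q_{j_l}$, and multiplies the gradient by $\prod_{l}(\|c\|_1\operatorname{sign}c_{j_l})$.
\STATE The server obtains the mean $\bar g_{k,j}$ of these weighted gradients from each client $k$.
\ENDFOR
\STATE The server sets $\hat g_t=\sum_kp_k\sum_jc_j\bar g_{k,j}$ and $w_{t+1}=\Pi(w_t-\hat g_t/L)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Remark.} Our accuracy guarantees concern the server's model. A client that later deploys a quantized copy still incurs its own rounding error, but that error no longer affects the other clients. A client with more bits may stop the recursion as soon as $b\le s_k-2$, and then needs fewer rounds.

\section{Theoretical Analysis}

All proofs are in the Appendix. We begin with the interpolation used in one step.

\begin{lemma}\label{lem}
Let $\eta=z_*/h\le1/2$. Then $\sum_{z\in Z}|\lambda_z|\le1+3\eta$. If $\Gamma$ is holomorphic near the disc $|z|\le6Jh$ and $\|\Gamma\|\le M$ on it, then
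\[
\Big\|\Gamma(z_*)-\sum_{z\in Z}\lambda_z\Gamma(z)\Big\|\le\eta\,4^{-J}M .
\]
\end{lemma}

Both the excess weight and the error are proportional to $\eta$. The schedule makes these quantities summable over the steps, which gives our main result.

\begin{theorem}[De-quantization formula]\label{thm:formula}
Let $\eps\in(0,1/4]$, $\rho,\delta\in(0,1]$ and $J=\lceil\log_2(1/\eps)\rceil$. The quantizers $Q_1,\dots,Q_T$ map $[-1,1]$ into the fixed-point grid of bitwidth $s_0=\Lambda+2$, they satisfy $|Q_j(x)-x|<\rho$, and
\[
s_0\le\log_2\frac{J}{\rho\delta}+12,\qquad T\le J^{C\log s_0},\qquad \sum_j|c_j|\le1+\delta .
\]
Let $D$ be any dimension and $x\in[-1,1]^D$. Let $G$ be any holomorphic map from $\{z\in\C^D:\|z-x\|_\infty<\rho\}$ to a finite-dimensional normed space, with $\|G\|\le M$. Then
\[
\Big\|G(x)-\sum_{j=1}^Tc_j\,G\big(Q_j(x_1),\dots,Q_j(x_D)\big)\Big\|\le M\eps .
\]
\end{theorem}

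For fixed $\rho$ and $\delta$, this gives
\[
s_0=\log_2\log(1/\eps)+O(1),\qquad T=(\log(1/\eps))^{O(\log\log\log(1/\eps))}.
\]
Averaging independent random roundings, by contrast, converges at the Monte Carlo rate in the number of models, even when it has no bias.

Three one-dimensional examples show what cannot be improved in such a formula on the grid $2^{-b}\Z$.
\begin{itemize}
\item \emph{Negative weights are needed.} At the midpoint $x$ of a cell, $G(z)=(z-x)^2$ has bias at least $4^{-b-1}$ under every probability distribution on the grid.
\item \emph{The bitwidth is needed.} The map $G(z)=\sin(\pi2^bz)$ vanishes on the grid, equals $1$ at $x=2^{-b-1}$, and is bounded by $e^{\pi2^b\rho}$ on the disc. Hence $2^b\ge\log(1/\eps)/(\pi\rho)$.
\item \emph{Nearly logarithmically many nodes are needed.} For $G(z)=z/2$, the formula takes at most $2^{s_0T}$ values as $x$ varies. Hence $T\ge\log_2(1/(2\eps))/s_0$.
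\end{itemize}

We now turn to training, under the following assumptions with $\rho\le1$.

\begin{assumption}\label{as:w}
Each $\nabla f_k$ extends holomorphically, with norm at most $M$, to the set $\Omega_\rho=\{z\in\C^d:\|z-w\|_\infty<\rho\text{ for some }w\in\W\}$. The Hessian of $f$ has norm at most $L$ on $\W$.
\end{assumption}

\begin{assumption}\label{as:a}
For every $x\in(-2,2)^d$, sample $\xi$, index $l\le H$, and real $e_1,\dots,e_{l-1}$ of sup norm less than $\rho$, the map $e_l\mapsto\Phi(x,(e_1,\dots,e_l,0,\dots,0);\xi)$ extends holomorphically to $\|e_l\|_\infty<\rho$, with norm at most $M$.
\end{assumption}

\begin{assumption}\label{as:n}
Passes use independent samples and independent randomness. Given the model, the sample and the forward roundings, $g$ has mean $\Phi(x,e;\xi)$. Given the model, $g$ has variance at most $\sigma^2$ if $H=0$, and second moment at most $\sigma^2$ if $H\ge1$.
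\end{assumption}

By compactness, Assumptions \ref{as:w} and \ref{as:a} hold with some $\rho$ and $M$ whenever the layers and the loss are real-analytic and the data are bounded. This includes tanh, sigmoid, softmax, the InfoNCE loss with regularized normalization, and the quartic self-supervised objective of \cite{fedqssl}. The radius $\rho$ depends on the architecture. For layers $a\mapsto\tanh(Wa/r)$ of width $r$, a small complex perturbation grows in sup norm by at most a constant factor per layer. These layers therefore allow $\log(1/\rho)=O(\text{depth})$ at every width. With the scaling $1/\sqrt r$, the same argument gives only $O(\text{depth}\cdot\log r)$.

\begin{theorem}[Full-precision rates]\label{thm:fed}
Suppose Assumptions \ref{as:w}--\ref{as:n} hold and every client has
\[
s_k\ge\log_2\frac{(2H+1)\lceil\log_2(1/\eps)\rceil}{\rho}+12 .
\]
Put $\beta=(4H+1)M\eps$ and $V=8\sigma^2\sum_kp_k^2$. Iteration $t$ of Algorithm~\ref{alg} takes $T$ rounds and at most $2B_t+T$ samples per client. Given the past, $\hat g_t$ estimates $\nabla f(w_t)$ with bias at most $\beta$ and variance at most $V/B_t$. Moreover:
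\begin{enumerate}
\item[(a)] Let $f$ be $\mu$-strongly convex on $\W$, with minimizer $w^*$. Let $\kappa=L/\mu$, $I=\lceil2\kappa\log(1/\eps)\rceil$ and $N\ge2IT$. With $B_t=\frac{N}{12\kappa}e^{-(I-1-t)/(2\kappa)}$, each client uses at most $N$ samples and
\[
\E\|w_I-w^*\|^2\le\frac{36V}{\mu^2N}+\frac{\beta^2}{\mu^2}+4\eps^2 .
\]
\item[(b)] For general $f$, let $\mathcal G(w)=L\,(w-\Pi(w-\nabla f(w)/L))$ and $B_t=B$. Then
\[
\frac1I\sum_{t<I}\E\|\mathcal G(w_t)\|^2\le\frac{8L\,(f(w_0)-\min_\W f)}{I}+\frac{10V}{B}+10\beta^2 .
\]
\end{enumerate}
\end{theorem}

Take $\eps=1/N$ and fix the other parameters. Part (a) gives the rate $1/N$, with linear speedup in the number of equally weighted clients. Part (b), with $I$ and $B$ of order $\sqrt N$, gives the usual rate $N^{-1/2}$. Both use $\log_2\log N+O(1)$ bits for weights and activations. If instead $H=0$ and $\sigma=0$, part (a) reaches error $O(\eps)$ deterministically, using $\kappa\,(\log(1/\eps))^{O(\log\log\log(1/\eps))}$ gradients per client.

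A different number format might conceivably do better than a fixed grid. To rule this out, we define bitwidth as broadly as possible.

\begin{definition}\label{def}
A client has \emph{generalized bitwidth} $s$ if its $i$-th gradient is evaluated at a point $\psi_i(\mathsf m_i,\omega)\in\mathbb R^d$. Here $\omega$ collects all random choices of the protocol, the maps $\psi_i$ are fixed before the losses are chosen, and $\mathsf m_i\in\{0,1\}^{sd}$ is any function of $\omega$ and of everything observed so far by any party.
\end{definition}

Learned codebooks and scales are part of $\mathsf m_i$. Dither and random rotations are part of $\omega$ and are free. Local training only changes $\mathsf m_i$, so the forward passes of Fed-QSSL are covered.

\begin{theorem}[Lower bound for every format]\label{thm:lower}
Let $\A$ be a nonempty set of clients of generalized bitwidth $s$, each evaluating at most $N$ gradients. Put $p_\A=\sum_{k\in\A}p_k$ and $N_\A=|\A|N$. The other clients and all communication are unrestricted. Let $\rho\le1$, $\sigma>0$, $\sigma/\sqrt{N_\A}<\zeta\le\mu\rho$ and $d\ge\log_2(2N_\A)$.

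For every protocol with output $\hat w$, there is an instance with $H=0$ and $f$ $\mu$-strongly convex, satisfying Assumptions \ref{as:w}--\ref{as:n} with $L=3\mu$ and $M=6\mu$, such that $\|\nabla f_k-\nabla f_{k'}\|\le\zeta$ on $\Omega_\rho$ for all $k,k'$, and
\[
\E\|\hat w-w^*\|^2\ \ge\ \frac1C\cdot\frac{p_\A^2\sigma^2}{\mu^2N_\A}\left(\frac{\zeta^2N_\A}{\sigma^2}\right)^{\min\{1/8,\ 2^{-s}/(72\rho)\}} .
\]
\end{theorem}

The last factor is the cost of combining the two kinds of heterogeneity. It is bounded if the data differ by no more than the statistical noise, or if $2^s$ is of order $\log N/\rho$. For fixed $\zeta$ and $s$ it grows polynomially in $N$, even if only one client is constrained.

\begin{corollary}\label{cor}
Fix $n$, $(p_k)$, $\sigma>0$, $\rho\le1$, $\mu$, $L\ge3\mu$ and $M\ge6\mu$. Consider all $\mu$-strongly convex instances with $H=0$ that satisfy Assumptions \ref{as:w}--\ref{as:n}, in dimension $d\ge\log_2(2N)$. For every sufficiently large constant $K$, the least value of $\min_ks_k$ that permits worst-case mean squared error $K/N$, with $N$ samples per client, is
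\[
\log_2\log N+O(1)\qquad(N\to\infty).
\]
This holds for fixed-point and for generalized bitwidth. It is attained in $(\log N)^{O(\log\log\log N)}$ rounds.
\end{corollary}

\section{Conclusion and Future Work}

For analytic losses, a server can recover full-precision gradients from clients whose bitwidth is doubly logarithmic in the target accuracy. The cost is a constant factor in samples and a quasi-polylogarithmic factor in rounds. For strongly convex objectives with noisy gradients, no number format saves more than a constant number of bits.

Several questions remain. We do not know whether $T$ can be polylogarithmic at the optimal bitwidth. We have no matching bitwidth bound for the nonconvex rate, and our assumptions exclude general ReLU networks. The additive term $12+\log_2((2H+1)/\rho)$ is large compared with the bitwidths used in practice, and it would be useful to know how small it can be for trained networks.

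\section*{A. Appendix}

Sections A.1--A.4 prove Lemma~\ref{lem} and Theorems \ref{thm:formula}--\ref{thm:lower}. Section A.5 proves Corollary~\ref{cor}.

\subsection*{A.1. Proof of Lemma \ref{lem}}

By scaling, take $h=1$ and $z_*=\eta$. Let $P(t)=\prod_{i=1}^J(t^2-(2i-1)^2)$. Then $\lambda_0=P(\eta)/P(0)\in[0,1]$, and for an odd node $z$,
\[
\lambda_z=\frac{\eta P(\eta)}{z(\eta-z)P'(z)} .
\]
For $z=\pm(2i-1)$ we have
\[
|P'(z)|=2^{2J-1}(J-i)!\,(J+i-1)!\ge2^{2J-1}(J-1)!\,J! .
\]
Also $|P(\eta)|\le|P(0)|=\big((2J)!/(2^JJ!)\big)^2$. Using $\binom{2J}{J}\le4^J/\sqrt{\pi J}$, we get
\[
\Big|\frac{P(\eta)}{P'(z)}\Big|\le2J\binom{2J}{J}^216^{-J}\le\frac2\pi .
\]
Pair $z$ with $-z$. Since $z^2-\eta^2\ge3z^2/4$,
\[
\sum_{z\ne0}|\lambda_z|\le\frac{2\eta}{\pi}\sum_{z=1,3,\dots}\frac{2}{z^2-\eta^2}\le\frac{2\eta}{\pi}\cdot\frac83\cdot\frac{\pi^2}{8}\le3\eta .
\]

For the error, the residue theorem gives Hermite's formula
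\[
\Gamma(\eta)-\sum_z\lambda_z\Gamma(z)=\frac1{2\pi i}\oint_{|t|=6J}\frac{\eta P(\eta)}{tP(t)}\,\frac{\Gamma(t)}{t-\eta}\,dt .
\]
Each of the $2J$ odd nodes is within $2J$ of $\eta$ and at least $4J$ from the contour. Hence $|P(\eta)/P(t)|\le4^{-J}$, and the right side has norm at most $\eta4^{-J}M/(6J-\eta)$. \qed

\subsection*{A.2. Proof of Theorem \ref{thm:formula}}

{\bf Precision.} We check that all current points lie in $2^{-b}\Z^D$ after every update of $b$. In Phase 1, the two terms in \eqref{eq:prec} are $m(2\ell+\Lambda)\le3m\Lambda$ and $b-m^2\Lambda\le0$. In Phase 2 they are $\Lambda+2\theta$ and $b-u-\theta$. The second is at most the first, because $b\le\Lambda+3\theta+2$ and $u\ge2$. So the final points lie in $2^{-\Lambda}\Z^D$, where
\[
\Lambda<\log_2\frac{240J}{\rho\delta}+2<\log_2\frac{J}{\rho\delta}+10 .
\]

{\bf Number of steps.} Put $y=b/\Lambda$. Initially $y\le J+1$. A step of Phase 1 is taken only when $\log_2(y/16)>1$, and it replaces $y$ by $3\lceil\sqrt y\rceil\le4\sqrt y$. It therefore at least halves $\log_2(y/16)$. So Phase 1 has at most $\lceil\log_2\log_2J\rceil\le J$ steps.

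Phase 2 starts with $b-\Lambda\le31\Lambda$, and each step multiplies $b-\Lambda$ by at most $2/3$. After a step with parameter $\theta\ge1$, the next parameter is $\lfloor2\theta/3\rfloor<\theta$. A step with $\theta=0$ is the last. Thus the values of $\theta$ are distinct, and
\begin{equation}\label{eq:theta}
\sum_{\text{Phase 2}}2^{-\theta}\le2 .
\end{equation}
Since $\Lambda\ge\log_2J$, the two phases together have at most $C\log\Lambda$ steps. Each multiplies the number of points by $2J+1\le J^3$. This proves the bound on $T$.

{\bf Location of the points.} In every step $h\le2^{-\ell}\le\rho/(24J)$, so $6Jh\le1/4$. For a current point $x'$ and complex $|z|\le6Jh$,
\begin{equation}\label{eq:move}
\|\gamma_{x'}(z)-x'\|_\infty\le\frac{|z|}{1-|z|}+z_*\le9Jh .
\end{equation}
The initial rounding moves $x$ by at most $2^{-J-\ell}\le\eps\rho/24$. The sum of $9Jh$ over Phase 1 is at most $9J^24^{-\ell}\le\rho/64$. By \eqref{eq:theta}, its sum over Phase 2 is at most $18J2^{-\ell}\le3\rho/4$. These three amounts total less than $\rho$.

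It follows that every point, and every disc image in \eqref{eq:move}, lies strictly inside the polydisc of radius $\rho$ about $x$. In particular $|Q_j(x_i)-x_i|<\rho$ and $Q_j(x_i)\in(-2,2)$, so $\Lambda+2$ bits suffice. Also, Lemma~\ref{lem} applies to $\Gamma(z)=G(\gamma_{x'}(z))$ at every current point, with the bound $M$.

{\bf Weights.} Recall that $\eta=2^{q-a}$. In Phase 1, $\eta=2^{-m\Lambda}\le2^{-u}/(24J)$. In Phase 2, $\eta=2^{-u-\theta}$. Hence
\[
\sum_{\text{all steps}}\eta\le2^{-u}\Big(2+\frac1{24}\Big)\le0.21\,\delta .
\]
By Lemma~\ref{lem}, the total absolute weight after any number of steps is at most
\[
\prod(1+3\eta)\le e^{0.63\delta}\le2^\delta\le1+\delta .
\]

{\bf Error.} Apply the Schwarz lemma on the complex line through $x$ and its initial rounding. It shows that this rounding changes $G$ by at most $2M\eps/24$. Before each later step the total absolute weight is at most $2$, so that step changes the weighted sum by at most $2\eta4^{-J}M$. The total error is at most $M\eps/12+0.42\,M4^{-J}\le M\eps$. \qed

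\subsection*{A.3. Proof of Theorem \ref{thm:fed}}

With $\delta=1/(2H+1)$, we have $s_k\ge s_0$, $\|c\|_1\le2$ and $\|c\|_1^H\le e^{1/2}<2$. The grids are nested, so every client can use the quantizers $Q_j$. The number of samples in iteration $t$ is $\sum_j\lceil|c_j|B_t\rceil\le2B_t+T$.

{\bf Activations.} Fix a downloaded model $x$ and a sample $\xi$. For $0\le l\le H$ put
\[
Y_l=\Big(\prod_{i\le l}\|c\|_1\operatorname{sign}c_{j_i}\Big)\,\Phi\big(x,(e_1,\dots,e_l,0,\dots,0);\xi\big).
\]
Given $j_1,\dots,j_{l-1}$, the tensor $a_l$ is fixed, and $e_l=Q_{j_l}(a_l)-a_l$. By Assumption~\ref{as:a}, we may apply Theorem~\ref{thm:formula} at $a_l$ to
\[
G(z)=\Phi\big(x,(e_1,\dots,e_{l-1},z-a_l,0,\dots,0);\xi\big).
\]
This gives $\|\E[Y_l\mid j_1,\dots,j_{l-1}]-Y_{l-1}\|\le2M\eps$.

The weighted gradient of a pass has the same mean as $Y_H$, and $\E_\xi Y_0=\nabla f_k(x)$. Its mean is therefore within $2HM\eps$ of $\nabla f_k(x)$. By Assumption~\ref{as:n}, its variance is at most $4\sigma^2$.

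{\bf Weights.} Apply Theorem~\ref{thm:formula} to $\nabla f_k$ at $w_t$. The bias of $\hat g_t$ is at most $M\eps+2HM\eps\|c\|_1\le\beta$. By independence, its variance is at most
\[
\sum_kp_k^2\sum_jc_j^2\,\frac{4\sigma^2}{|c_j|B_t}\le\frac V{B_t}.
\]
The rest is the standard analysis of inexact gradient descent; see \cite{fs,glz}.

{\bf Part (a).} The map $w\mapsto w-\nabla f(w)/L$ contracts distances in $\W$ by the factor $1-1/\kappa$. Also $w^*=\Pi(w^*-\nabla f(w^*)/L)$, and $\Pi$ is nonexpansive. Conditionally on the past,
\begin{align*}
\E\|w_{t+1}-w^*\|^2&\le\Big(\big(1-\tfrac1\kappa\big)\|w_t-w^*\|+\tfrac1\kappa\cdot\tfrac\beta\mu\Big)^2+\frac V{L^2B_t}\\
&\le\big(1-\tfrac1\kappa\big)\|w_t-w^*\|^2+\frac{\beta^2}{\kappa\mu^2}+\frac V{L^2B_t}.
\end{align*}
Unroll this recursion, using $1-1/\kappa\le e^{-1/\kappa}$ and $\sum_{i\ge0}e^{-i/(2\kappa)}\le3\kappa$. We obtain
\[
\E\|w_I-w^*\|^2\le4e^{-I/\kappa}+\frac{\beta^2}{\mu^2}+\frac{12\kappa V}{L^2N}\cdot3\kappa,
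\]
which implies the claim. The number of samples is at most $2\cdot3\kappa\cdot N/(12\kappa)+IT\le N$.

{\bf Part (b).} Write $\Delta_t=w_{t+1}-w_t$ and $r_t=\hat g_t-\nabla f(w_t)$. The projection satisfies $\langle\hat g_t,\Delta_t\rangle\le-L\|\Delta_t\|^2$. By smoothness,
\[
f(w_{t+1})\le f(w_t)-\frac L2\|\Delta_t\|^2+\|r_t\|\|\Delta_t\|\le f(w_t)-\frac L4\|\Delta_t\|^2+\frac{\|r_t\|^2}{L}.
\]
Since $\|\mathcal G(w_t)\|\le L\|\Delta_t\|+\|r_t\|$, this gives
\[
\|\mathcal G(w_t)\|^2\le8L\big(f(w_t)-f(w_{t+1})\big)+10\|r_t\|^2 .
\]
Sum over $t$ and use $\E\|r_t\|^2\le\beta^2+V/B$. \qed

\subsection*{A.4. Proof of Theorem \ref{thm:lower}}

We place the optimum near a random point that the clients in $\A$ cannot approach. We then perturb their losses by an entire function whose gradient is much larger at that point than anywhere they can evaluate it.

{\bf A point that no codeword approaches.} Let $r=\min\{2^{-s}/9,\rho\}$. Draw $x^\circ$ uniformly from $[-1/2,1/2]^d$. Given $\omega$, the clients in $\A$ have at most $N_\A2^{sd}$ possible evaluation points. A ball of radius $r$ in our norm has volume at most $(r\sqrt{2\pi e})^d\le2^{-(s+1)d}$. Let $\mathcal E$ be the event that all these points are at distance at least $r$ from $x^\circ$. It depends only on $(x^\circ,\omega)$, and
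\[
\Pr(\mathcal E)\ge1-N_\A2^{-d}\ge1/2 .
\]

{\bf The perturbation.} We use the profile of the Kaiser window \cite{kaiser}. Let
\[
S(y)=\frac{\sin\sqrt y}{\sqrt y}=\int_0^1\cos(t\sqrt y)\,dt,
\]
an entire function, and write $\chi=|\operatorname{Im}\sqrt y|$. The integral gives $|S(y)|\le e^\chi$. We also have
\[
S'(y)=-\frac12\int_0^1t^2S(t^2y)\,dt,\qquad 2yS'(y)=\cos\sqrt y-S(y).
\]
Together these give $(1+|y|)|S'(y)|\le\frac76e^\chi$.

For $\nu>0$, $v\in\{\pm1\}^d$ and $x\in\C^d$, put $z=x-x^\circ$ and $y=\nu^2(\langle z,z\rangle-r^2)$, with $\langle\cdot,\cdot\rangle$ bilinear. Define
\[
\phi_v(x)=\frac{\langle v,z\rangle S(y)}{1+\nu^2r^2},\qquad
\nabla\phi_v(x)=\frac{S(y)v+2\nu^2S'(y)\langle v,z\rangle z}{1+\nu^2r^2}=:U(x)v .
\]
Let $\iota=\|\operatorname{Im}x\|$. Then $\operatorname{Re}\langle z,z\rangle=\|z\|^2-2\iota^2$ and $|\langle z,z\rangle|\le\|z\|^2$. Consequently
\[
\chi^2=\frac{|y|-\operatorname{Re}y}{2}\le\nu^2(\iota^2+r^2),\qquad \nu^2\|z\|^2\le|y|+\nu^2(r^2+2\iota^2).
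\]
The bounds on $S$ and $S'$ now give $\|U(x)\|_{\rm op}\le4e^\chi(1+2\nu^2\iota^2)$. We use three facts:
\begin{align}
\|U(x)\|_{\rm op}&\le4&&\text{if $x$ is real and }\|x-x^\circ\|\ge r,\label{eq:out}\\
\|U(x)\|_{\rm op}&\le4e^{4\nu\rho}&&\text{if }\|\operatorname{Im}x\|\le\rho,\label{eq:tube}\\
\nabla\phi_v(x^\circ)&=\Theta v,&&\Theta=\frac{\sinh(\nu r)}{\nu r(1+\nu^2r^2)}\ge\frac{e^{\nu r/2}}{C}.\label{eq:center}
\end{align}
For \eqref{eq:out}, note that $y\ge0$ and so $\chi=0$. For \eqref{eq:tube}, use $r\le\rho$ and $1+2t^2\le e^{2t}$ for $t\ge0$. Equation \eqref{eq:center} is direct evaluation.

{\bf The instances.} Define $\tau$ and $\nu$ by
\[
\tau=\frac{\sigma}{40\sqrt{N_\A}},\qquad e^{4\nu\rho}=\frac{\zeta\sqrt{N_\A}}{\sigma}>1 .
\]
Let $f_k(x)=\mu\|x-x^\circ\|^2$ for $k\notin\A$, and $f_k(x)=\mu\|x-x^\circ\|^2+\tau\phi_v(x)$ for $k\in\A$. Every gradient is observed with independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise, which has variance $\sigma^2$ in our norm.

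By \eqref{eq:tube}, $\|\tau\nabla\phi_v\|\le\zeta/10$ whenever $\|\operatorname{Im}x\|\le\rho$, and in particular on $\Omega_\rho$. Cauchy's estimate then gives $\|\tau\nabla^2\phi_v\|_{\rm op}\le\zeta/(10\rho)\le\mu/10$ on $\mathbb R^d$. So the Hessian of $f$ lies between $1.9\mu$ and $2.1\mu$. On $\Omega_\rho$ we have $\|\nabla f_k\|\le5\mu+\zeta/10\le6\mu$. The instance thus has all the stated properties.

Put
\[
\Delta=\frac{p_\A\tau\Theta}{2\mu},\qquad \bar w=x^\circ-\Delta v .
\]
Since $\tau\Theta\le\zeta/10\le\mu/10$, we have $\Delta\le1/20$ and $\bar w\in\W$. Moreover,
\[
\nabla f(\bar w)=p_\A\tau\big(\nabla\phi_v(\bar w)-\nabla\phi_v(x^\circ)\big)
\]
has norm at most $\mu\Delta/10$. Strong convexity gives $\|w^*-\bar w\|\le\Delta/10$.

{\bf Testing the signs.} We follow Assouad's method \cite{tsybakov}. Draw $v$ uniformly and condition on $(x^\circ,\omega)\in\mathcal E$. We may reveal $x^\circ$ and every observed gradient to all parties. Only the gradients of clients in $\A$ depend on $v$.

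By \eqref{eq:out}, flipping one coordinate of $v$ changes the mean of such a gradient by a vector of unnormalized Euclidean length at most $8\tau$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most
\[
N_\A\frac{(8\tau)^2}{2\sigma^2}=\frac1{50}.
\]
By Pinsker's inequality their total variation distance is at most $1/10$. Hence every test of a coordinate $v_i$ errs with probability at least $0.45$.

Apply this to the test $\operatorname{sign}(x^\circ_i-\hat w_i)$. When it errs, $|\hat w_i-\bar w_i|\ge\Delta$. Averaging over $i$ and removing the conditioning gives $\E\|\hat w-\bar w\|^2\ge0.225\Delta^2$. By the triangle inequality in $L^2$,
\[
\E\|\hat w-w^*\|^2\ge(\sqrt{0.225}-0.1)^2\Delta^2\ge\Delta^2/9 .
\]
Some fixed pair $(x^\circ,v)$ attains at least this average. Finally, \eqref{eq:center} gives
\[
\Delta^2\ge\frac1C\cdot\frac{p_\A^2\sigma^2}{\mu^2N_\A}\,e^{\nu r},\qquad e^{\nu r}=\Big(\frac{\zeta^2N_\A}{\sigma^2}\Big)^{r/(8\rho)} .
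\]
Substituting the value of $r$ completes the proof. \qed

\subsection*{A.5. Proof of Corollary \ref{cor}}

For sufficiency, apply Theorem~\ref{thm:fed}(a) with $\eps=1/N$. It needs $\log_2\log N+O(1)$ bits and $IT=(\log N)^{O(\log\log\log N)}$ rounds. For large $N$ the condition $N\ge2IT$ holds, and the error is $O(1/N)$.

For necessity, apply Theorem~\ref{thm:lower} with $\zeta=\mu\rho$ and with $\A$ consisting of one client of least bitwidth $s$. Error at most $K/N$ forces
\[
\min\{1/8,\ 2^{-s}/(72\rho)\}\cdot\log(\zeta^2N/\sigma^2)=O(1).
\]
For large $N$ this gives $s\ge\log_2\log N-O(1)$. Fixed-point bitwidth is a special case of Definition~\ref{def}, so both bounds hold for both notions. \qed

\end{document}
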